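# Adaptive Incentive Design in Strongly Monotone Taxi Repositioning Games: Rate O(1/k) without the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** A platform posts one bonus per region while idle drivers learn where to reposition by noisy entropic mirror descent. Li et al. obtained an objective gap of $O(k^{-1/4})$ and an equilibrium gap of $O(k^{-2/7})$ under a global Polyak–Łojasiewicz (PL) condition. We show that this condition fails in the taxi model whenever some driver has a choice, and we remove it. With the same form of drivers' update and a new, model-free incentive update, the last iterate has expected objective gap $O(1/k)$ and expected equilibrium gap $O(k^{-1/2})$. We assume a smooth game that is strongly monotone in the supply-weighted inner product, a smooth strongly convex criterion of the regional supply, unbiased sub-Gaussian noise, and designer step constants above explicit thresholds. The constants in the rates depend on the instance. The optimal equilibrium may lie on the boundary, its support may change at the optimum, and the demand may be unattainable. No method attains an $o(1/k)$ objective gap on every such instance.

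## I. Introduction

Idle taxi drivers move to the regions that pay them best, and the resulting supply need not match the demand. A platform can correct this with regional bonuses, but it has to tune them while the drivers are still learning.

Li et al. [1] treat this as a bi-level problem solved in a single loop. They build on Liu et al. [2], who prove the rate $O(k^{-2/7})$ for games on simplices when the upper-level objective $f_*$ is strongly convex. Theorem 3 of [1] replaces strong convexity by the PL condition and gives $O(k^{-1/4})$ for the objective and $O(k^{-2/7})$ for the drivers. The rate $O(1/k)$ is known for unconstrained two-timescale problems under the PL condition [3], and when both levels are contractive [4].

A second line of work avoids differentiating the equilibrium. Chandak, Bistritz and Bambos [5] move prices along the violation of a known target that satisfies Slater's condition. For projected gradient play on compact convex sets they obtain a mean-square violation of $O(k^{-1/4+\delta})$, for any $\delta>0$. Sarkar and Aggarwal [6] reach $k^{-1/2+o(1)}$ for smooth two-timescale recursions with a non-expansive slow map, using derivative oracles. Vasileiou, Zhang and Zhang [7] follow the gradient of the social cost and prove asymptotic convergence to an interior optimum, with one incentive per strategy coordinate.

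This paper makes two contributions. First, under Assumptions 1–3 below, we prove the rates $O(1/k)$ and $O(k^{-1/2})$ for the two criteria of [1]. We need no PL, convexity or smoothness condition on $f_*$, no sensitivity matrix, no Slater condition and no strict complementarity. Second, we show that the global PL condition fails in every nontrivial instance of the model, and that the order $1/k$ cannot be improved.

Our setting differs from that of [1, Theorem 3] in three ways. We change the designer's update and the step sizes. We use the structure of the taxi problem, namely linear bonuses and a criterion that depends on the regional supply, and we weight monotonicity by the supply. We also ask for sub-Gaussian noise rather than bounded variance.

Our incentive update is an excess-supply rule in the spirit of [5], [7]. The main obstacle to its analysis is that entropic mirror descent slows down near the boundary [8], so the drivers are not uniformly faster than the designer. We remove the fast coordinates by a change of variables, as in [9], [10]; a related cancellation is built into the algorithm of [6]. The new step is to treat the vanishing flows and the bonuses as one slow system, and to use the mixing step to show that a wrong bonus must produce a visible flow.

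Section II gives the model and the algorithm. Section III contains the results and proofs. Section IV treats the example of [1], and Section V concludes.

## II. Setup of the Repositioning Problem

The regions are $N=\{1,\dots,n\}$. Region $i$ holds a fraction $w_i>0$ of the idle drivers, who may move to a nonempty set $N^i\subseteq N$. Put $\underline w=\min_i w_i$. The arcs are $E=\{(i,j):j\in N^i\}$, and $w_e=w_i$ for $e=(i,j)$. On $\mathbb R^E$ we use $\langle a,b\rangle=\sum_e w_ea_eb_e$ and its norm $\|\cdot\|$. The Euclidean norm on $\mathbb R^n$ is $|\cdot|$.

A strategy profile $x\in\mathscr A=\prod_i\Delta(N^i)$ produces the supply $Cx$, where $(Cx)_j=\sum_iw_ix^{ij}$. Cauchy–Schwarz gives $|Ca|\le\|a\|$, and the adjoint is $(C^*\theta)^{ij}=\theta_j$. Let $Y=C\mathscr A$. The platform solves
$$\min_{\theta\in\mathbb R^n} f_*(\theta):=g(y(\theta)),\qquad y(\theta):=Cx_*(\theta),\tag{1}$$
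where $x_*(\theta)$ is the Nash equilibrium under the bonuses $\theta$.

### A. Drivers at the Lower Level

Agent $i$ minimizes $u^i(x)-\sum_j\theta_jx^{ij}$. With $F=[\nabla_{x^i}u^i]_{i\in N}$, the stacked gradient is $v_\theta(x)=F(x)-C^*\theta$. Given an estimate $\hat v_k$ of $v_{\theta_k}(x_k)$, the drivers take an entropic step and mix:
$$x_{k+1}^{ij}=(1-\gamma_k)\frac{x_k^{ij}\exp(-\beta_k\hat v_k^{ij})}{Z_k^i}+\frac{\gamma_k}{|N^i|},\tag{2}$$
where $Z_k^i$ normalizes. Our $x_k$ is the mixed strategy $\tilde x_k$ of [1]. The step is taken from the mixed strategy, as in [2], whose lower-level lemma [1] invokes.

### B. Designer at the Upper Level

The designer knows $Y$ but not $F$, and keeps a reference supply $r_k\in Y$. It receives estimates $\hat y_k$ of $Cx_k$ and $\hat g_k$ of $\nabla g(r_k)$, and sets
$$r_{k+1}=\operatorname{proj}_Y(r_k-\eta_k\hat g_k),\qquad \theta_{k+1}=\theta_k-\alpha_k(\hat y_k-r_k+\hat g_k).\tag{3}$$
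For $g(y)=\frac12|y-d|^2$ and a sampled demand $\hat d_k$, we have $\hat g_k=r_k-\hat d_k$. The reference then cancels:
$$\theta_{k+1}=\theta_k-\alpha_k(\hat y_k-\hat d_k).\tag{4}$$

> **Algorithm 1: Model-free incentive update**
>
> **Input:** $\alpha,\beta,\eta>0$ and $\gamma\in(0,1)$.
>
> **Initialization:** $x_1$ uniform, any $\theta_1\in\mathbb R^n$, any $r_1\in Y$.
>
> **For** $k=1,2,\dots$
> 1. The drivers apply (2) with $\beta_k=\beta k^{-1/2}$ and $\gamma_k=\gamma k^{-3/2}$.
> 2. The designer applies (3) with $\alpha_k=\alpha/k$ and $\eta_k=\eta/k$.

## III. Main Results

**Assumption 1:** $F$ has a Lipschitz Jacobian on a neighborhood of $\mathscr A$. There are $0<\mu\le L$ such that, for $x,x'\in\mathscr A$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$

A game that is strongly monotone without weights, as assumed in [1], is covered by using $F^i/w_i$ in place of $F^i$. This amounts to giving agent $i$ the bonus $w_i\theta_j$ and the step size $\beta_k/w_i$.

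A continuous strongly monotone variational inequality on a compact convex set has a unique solution [11, Theorem 2.3.3]. So $x_*(\theta)$ is the unique profile $x$ that uses, at every node, only arcs minimizing $v_\theta(x)$. Adding the variational inequalities at $\theta$ and $\theta'$ gives, as in [5, Lemma 4],
$$(\theta-\theta')^\top(y(\theta)-y(\theta'))\ge\mu\|x_*(\theta)-x_*(\theta')\|^2.\tag{5}$$
In particular, $x_*(\cdot)$ and $y(\cdot)$ are $1/\mu$-Lipschitz.

**Assumption 2:** On $Y$, the function $g$ is $\mu_g$-strongly convex and has an $L_g$-Lipschitz gradient.

**Assumption 3:** The iterates are adapted to a filtration $(\mathscr F_k)$. Each estimation error $\omega$ of $\hat v_k$, $\hat y_k$ or $\hat g_k$ is $\mathscr F_{k+1}$-measurable and satisfies $\mathbb E[\omega\mid\mathscr F_k]=0$ and $\mathbb E[\exp(\|\omega\|_2^2/\varsigma^2)\mid\mathscr F_k]\le2$, for a constant $\varsigma$.

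### A. Convergence Rates

We use the criteria of [1], in expectation:
$$\varepsilon_k^\theta=\mathbb E f_*(\theta_k)-\min f_*,\qquad \varepsilon_k^x=\mathbb E\sum_i \mathrm{KL}\big(\tilde x_*^i(\theta_{k-1})\,\|\,x_k^i\big),\tag{6}$$
where $\tilde x_*^i=(1-\gamma_k)x_*^i+\gamma_k\mathbf 1/|N^i|$.

Let $y^\dagger=\arg\min_Yg$ and $\nu=\nabla g(y^\dagger)$. Let $x^\dagger$ solve the variational inequality of $F$ on $\{x\in\mathscr A:Cx=y^\dagger\}$. Write $I$ for the support of $x^\dagger$ and $J=E\setminus I$.

At each node, fix one outgoing arc in $I$. Let $\hat e$ be the fixed arc with the same origin as $e$, and for $a\in\mathbb R^E$ put $[a]_e=a_e-a_{\hat e}$. Define
$$\sigma(\theta)=[v_\theta(x^\dagger)],\qquad\Theta^*=\{\theta:\sigma(\theta)=0\text{ on }I,\ \sigma(\theta)\ge0\text{ on }J\}.$$
Thus $\theta\in\Theta^*$ exactly when $x_*(\theta)=x^\dagger$. Let $P$ be the projection onto $\Theta^*$ and $\rho(\theta)=|\theta-P\theta|$. The first lemma provides the geometry that replaces the PL condition. Part (c) is a special case of Hoffman's bound [12].

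**Lemma 1:**

(a) $\Theta^*\neq\emptyset$, and $\min f_*=g(y^\dagger)$.

(b) For $t\ge0$, $\sigma(\theta-t\nu)\ge\sigma(\theta)$, with equality on $I$. Hence $\Theta^*-t\nu\subseteq\Theta^*$ and $\rho(\theta-t\nu)\le\rho(\theta)$.

(c) $\rho(\theta)\le n^{3/2}\max\{\max_{e\in I}|\sigma_e(\theta)|,\ \max_{e\in J}(-\sigma_e(\theta))\}$.

(d) For each $\iota>0$ there is $\kappa>0$ such that $(\theta-P\theta)^\top(y(\theta)-y^\dagger)\ge\kappa\rho(\theta)$ whenever $\rho(\theta)\ge\iota$.

(e) For $t>0$, $f_*(\theta)-g(y^\dagger)\le\big(\frac1{t\mu}+\frac{L_g}{2\mu^2}\big)\rho(\theta+t\nu)^2$.

*Proof:* (a) The point $x^\dagger$ minimizes $\langle F(x^\dagger),x\rangle$ over $x\in\mathscr A$ subject to $Cx=y^\dagger$. Linear programming duality gives a $\theta$ for which it minimizes $\langle v_\theta(x^\dagger),x\rangle$ over $\mathscr A$. Then $y(\theta)=y^\dagger$.

(b) The point $x^\dagger$ also minimizes $\nu^\top Cx$ over $\mathscr A$. So $[C^*\nu]$ is nonnegative and vanishes on $I$.

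(c) Let $m$ be the maximum on the right. The set $\Theta^*$ is defined by inequalities $\theta_j-\theta_l\le c_{lj}$, and $\theta$ violates each by at most $m$. View each inequality as an edge $l\to j$ of length $c_{lj}$. By (a) there is no negative cycle. Let $\theta'_j$ be the minimum of $\theta_l$ plus the path length, over all $l$ and all paths from $l$ to $j$, including the empty path. Then $\theta'\in\Theta^*$ and $\theta_j-(n-1)m\le\theta_j'\le\theta_j$.

(d) Let $a=(\theta-P\theta)/\rho(\theta)$, $\theta'=P\theta+\iota a$ and $p=x_*(\theta')$, so that $\rho(\theta')=\iota$. If the support of $p$ contains $I$, then $[v_{\theta'}(p)]$ is nonnegative and vanishes on $I$. In that case (c) bounds $\iota$ by a constant times $\|p-x^\dagger\|$. Otherwise $\|p-x^\dagger\|\ge\sqrt{\underline w}\min_Ix_e^\dagger$. In both cases $\|p-x^\dagger\|\ge c_\iota>0$. Two applications of (5) give
$$a^\top(y(\theta)-y^\dagger)\ge a^\top(y(\theta')-y^\dagger)\ge\mu c_\iota^2/\iota.$$

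(e) Let $\theta^\circ=P(\theta+t\nu)$ and $\omega=\theta+t\nu-\theta^\circ$. By (b), $\theta-\omega\in\Theta^*$, so $|y(\theta)-y^\dagger|\le|\omega|/\mu$. Applying (5) to $\theta$ and $\theta^\circ$ gives
$$t\nu^\top(y(\theta)-y^\dagger)\le\omega^\top(y(\theta)-y^\dagger)\le|\omega|^2/\mu.$$
Now use $g(y)-g(y^\dagger)\le\nu^\top(y-y^\dagger)+\frac{L_g}2|y-y^\dagger|^2$. ∎

From here on, $c$ denotes positive constants that may depend on the instance and the inputs of Algorithm 1, but not on $k$. Asymptotic statements are for large $k$. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(k^{-q})$ for every $q$. Such events also hold simultaneously for all indices in $[k/2,k]$.

We always have $x_{k,e}\ge\gamma_k/n$, and $\theta_k$ is $O(\log k)$ in every $L^q$. Hence every random variable below is polynomially bounded in every $L^q$. An inequality that holds w.o.p. may therefore be integrated, with an error $O(k^{-q})$ for every $q$.

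Put
$$D(p,x)=\sum_iw_i\mathrm{KL}(p^i\|x^i),\quad D_k=D(x^\dagger,x_k),\quad\delta_k=x_k-x^\dagger,\quad\rho_k=\rho(\theta_k).$$
Pinsker's inequality gives $D_k\ge\|\delta_k\|^2/2$. Let $\xi_k$ be the error of $\hat v_k$, and let $\zeta_k$ be the sum of the errors of $\hat y_k$ and $\hat g_k$. With $b_k=y^\dagger-r_k+\nabla g(r_k)-\nu$, which is bounded, (3) reads
$$\theta_{k+1}=\theta_k-\alpha_k(C\delta_k+\nu+b_k+\zeta_k).\tag{7}$$

**Lemma 2:** For every $\theta'$ and $p=x_*(\theta')$,
$$\begin{aligned}D(p,x_{k+1})\le{}& D(p,x_k)-\tfrac{\mu}2\beta_k\|x_k-p\|^2+c\beta_k|\theta_k-\theta'|^2\\&+\beta_k\langle\xi_k,p-x_k\rangle+c\beta_k^2(1+\|\xi_k\|^2).\end{aligned}\tag{8}$$

*Proof:* Before mixing, the divergence at node $i$ changes by $\beta_k(p^i)^\top\hat v_k^i+\log Z_k^i$. This expression is unchanged if a constant is added to $\hat v_k^i$. Up to a constant, $v_{\theta'}^i(p)$ is nonnegative and vanishes on the support of $p^i$. So the expression can only increase if $\hat v_k$ is replaced by
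$$a=\hat v_k-v_{\theta'}(p)=F(x_k)-F(p)-C^*(\theta_k-\theta')+\xi_k.$$
By Hoeffding's lemma, the weighted change is at most $\beta_k\langle a,p-x_k\rangle+\beta_k^2\|a\|_\infty^2/2$. Mixing adds at most $-\log(1-\gamma_k)\le c\beta_k^2$. Assumption 1 and Young's inequality give (8). ∎

Next we prove global convergence, without a rate.

**Lemma 3:** $b_k$ is $O(k^{-1/2})$ in every $L^q$. There are deterministic $\iota_k\to0$ such that $\rho_k+D_k\le\iota_k$ w.o.p. Both claims hold provided $\eta\ge1/\mu_g$, which we assume from now on.

*Proof:* *The reference.* Let $a_k=|r_k-y^\dagger|^2$. Then
$$a_{k+1}\le a_k-2\eta_k(r_k-y^\dagger)^\top\hat g_k+\eta_k^2|\hat g_k|^2,\qquad (r_k-y^\dagger)^\top\nabla g(r_k)\ge\mu_ga_k.$$
For an integer $q\ge1$, the binomial expansion gives
$$\mathbb Ea_{k+1}^q\le(1-2q/k)\mathbb Ea_k^q+ck^{-2}\mathbb Ea_k^{q-1}+ck^{-2q}.$$
Induction on $q$ yields $\mathbb Ea_k^q=O(k^{-q})$. Since $|b_k|\le(1+L_g)\sqrt{a_k}$, the first claim follows.

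*The bonuses.* Consider a block $K\le l<K^+:=K+\lceil K^{3/4}\rceil$. By (7), $\max_l|\theta_l-\theta_K|$ is $O(K^{-1/4})$ in every $L^q$. Sum (8) over the block with $\theta'=\theta_K$. Using $D(p,x_K)\le\log(n/\gamma_K)$ and Burkholder's inequality, we find that $\sum_l\beta_l\|x_l-x_*(\theta_K)\|^2$ is $O(\log K)$ in every $L^q$. Since $\sum_l\beta_l\asymp K^{1/4}$, (7) gives
$$\theta_{K^+}=\theta_K-t_K\big(y(\theta_K)-y^\dagger+\nu+\omega_K\big),\qquad t_K=\sum_l\alpha_l\to0,$$
where $\omega_K$ is $O(K^{-1/9})$ in every $L^q$.

Fix $\iota>0$ and take $\kappa$ from Lemma 1(d). If $\rho_K\ge\iota$ and $K$ is large, then
$$\rho\big(\theta_K-t_K(y(\theta_K)-y^\dagger)\big)^2\le\rho_K^2-2t_K\kappa\rho_K+2t_K^2\le(\rho_K-t_K\kappa/2)^2.$$
By Lemma 1(b), for large $K$ and any value of $\rho_K$, the bound $|\omega_K|\le\kappa/4$ therefore implies
$$\rho_{K^+}\le\max\{2\iota,\ \rho_K-\kappa t_K/4\}.\tag{9}$$

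Start consecutive blocks at $K_0=\lceil k^\lambda\rceil$, where $\lambda\in(0,1)$ is fixed. By Markov's inequality and a union bound, (9) holds w.o.p. for all blocks up to time $k$. The sub-Gaussian Azuma inequality gives $\mathbb P(|\sum_{l<K_0}\alpha_l\zeta_l|>t)\le c\exp(-t^2/c)$. Hence $\rho_{K_0}\le c\lambda\log k$ w.o.p., with $c$ independent of $\lambda$. The $t_K$ of the completed blocks sum to $\alpha(1-\lambda)\log k-O(1)$. For small $\lambda$, iterating (9) and bounding the motion in the last block gives $\rho_k\le3\iota$ w.o.p.

*The drivers.* By continuity, $D_l\ge\iota$ implies $\|\delta_l\|^2\ge c_\iota$ for some $c_\iota>0$. Apply (8) with $\theta'=P\theta_l$ for $l\in[k-k^{3/4},k]$. Two bounds hold w.o.p. First, $c\rho_l^2\le\mu c_\iota/4$ throughout, by the previous step. Second, the last two terms of (8) sum to at most $\iota$ on every subinterval, because the largest such sum is $O(k^{-1/8})$ in every $L^q$.

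Apart from those two terms, $D_l$ falls by at least $\mu c_\iota\beta_l/4$ when $D_l\ge\iota$, and otherwise rises by at most that amount. Since $\sum_l\beta_l\asymp k^{1/4}$ and $D_l=O(\log k)$, we have $D_l<\iota$ at some time in the interval. Summing from the last such time gives $D_k\le3\iota$.

As $\iota$ was arbitrary, a diagonal choice gives $\iota_k$. ∎

We now separate fast from slow variables. This construction is used only in the analysis. Let $A=\nabla F(x^\dagger)$. Let $\mathcal T$ be the space of vectors in $\mathbb R^E$ that sum to zero at every node, and let $\mathcal T_I$ consist of those supported on $I$. Assumption 1 and continuity of the Jacobian give $\langle Az,z\rangle\ge\mu\|z\|^2$ and $\|Az\|\le L\|z\|$ on $\mathcal T$.

Hence each $a\in\mathbb R^E$ has a unique $\Pi a\in\mathcal T_I$ with $a-A\Pi a\perp\mathcal T_I$, that is, with $[a-A\Pi a]=0$ on $I$. The linear map $\Pi$ depends only on the entries of $[a]$ in $I$. Define
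$$\phi_k=\Pi\big(v_{\theta_k}(x^\dagger)+A\delta_k\big),\qquad z_k=\delta_k-\phi_k,\qquad s_k=\sigma(\theta_k)+[Az_k].$$
Then $z_k\in\mathcal T$, $z_k=x_k$ on $J$, and $s_k=0$ on $I$. Let $\psi_k=\Pi\log(x_k/x^\dagger)$, which involves only entries in $I$. The corrected bonuses and flows are
$$\vartheta_k=\theta_k-\frac{\alpha_k}{\beta_k}C\psi_k,\qquad m_{k,e}=x_{k,e}\frac{x^\dagger_{\hat e}}{x_{k,\hat e}}\exp(-[A\psi_k]_e)\quad(e\in J).$$
Finally, put
$$h_k=\rho(\vartheta_k),\qquad M_k=\sum_{e\in J}w_em_{k,e},\qquad R_k=\|\delta_k\|^2+|b_k|+k^{-1/2}.$$

**Lemma 4:** Let $\zeta_k'=\zeta_k-C\Pi\xi_k$ and $\xi_k'=[\xi_k-A\Pi\xi_k]$. The following hold w.o.p.:
$$\begin{gathered}|\vartheta_k-\theta_k|\le ck^{-1/2},\qquad m_{k,e}=x_{k,e}(1+O(\|\delta_k\|)),\\ \|z_k\|\le c,\qquad M_k\le c\|z_k\|,\qquad D_k\le c(\|\delta_k\|^2+M_k),\end{gathered}\tag{10}$$
$$\psi_{k+1}=\psi_k-\beta_k(\phi_k+\Pi\xi_k+O(R_k)),\tag{11}$$
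$$\vartheta_{k+1}=\vartheta_k-\alpha_k(Cz_k+\nu+\zeta_k'+O(R_k)),\tag{12}$$
$$m_{k+1,e}=m_{k,e}\exp\big(-\beta_k(s_{k,e}+\xi'_{k,e}+O(R_k))\big)+\gamma'_{k,e},\tag{13}$$
where $\gamma_k/(2n)\le\gamma'_{k,e}\le2\gamma_k$.

*Proof:* By Lemma 3, w.o.p. $\delta_k$ and $\delta_{k+1}$ are $o(1)$, so $x_k$ and $x_{k+1}$ are at least $x^\dagger/2$ on $I$. Thus $\psi_k=O(\|\delta_k\|)$. Also $\phi_k=\Pi(A\delta_k-C^*(\theta_k-P\theta_k))$ is bounded. These facts give the first four claims of (10). The last follows by writing
$$D(p,x)=\sum_ew_e\big(p_e\log(p_e/x_e)-p_e+x_e\big)\tag{14}$$
and noting that each bracket is at most $(p_e-x_e)^2/x_e$.

Taylor's formula gives $\hat v_k=v_{\theta_k}(x^\dagger)+A\delta_k+\xi_k+O(\|\delta_k\|^2)$. For $e\in I$ with origin $i$, (2) gives
$$\log x_{k+1,e}-\log x_{k,e}=-\beta_k\hat v_{k,e}-\log Z_k^i+O(\gamma_k).$$
Applying $\Pi$ removes the normalizers and proves (11). Combining (7) and (11), and using $\alpha_k/\beta_k-\alpha_{k+1}/\beta_{k+1}=O(\alpha_kk^{-1/2})$, proves (12).

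For $e\in J$ with origin $i$, the logarithm of $m_{k,e}/x_{k,e}$ has increment
$$\beta_k\hat v_{k,\hat e}+\log Z_k^i+\beta_k[A\phi_k+A\Pi\xi_k]_e+O(\beta_kR_k).$$
Multiply (2) by $m_{k+1,e}/x_{k+1,e}\in[1/2,2]$. Since $[\hat v_k-A\phi_k-A\Pi\xi_k]=s_k+\xi_k'+O(R_k)$, we obtain (13). ∎

The slow system dissipates energy in proportion to $\|z_k\|^2$.

**Lemma 5:** Fix $\Lambda\ge1$ and let $Q_k=\mathbb E[\|z_k\|^2+\Lambda R_k^2]$. There is $\Lambda'>0$ such that
$$\Phi_k=\mathbb E\Big[\frac{h_k^2}{2\alpha_{k-1}}+\frac{M_k+\Lambda'D_k^2}{\beta_{k-1}}\Big]$$
satisfies, for large $k$,
$$\Phi_{k+1}\le\Phi_k-\frac\mu2Q_k+\frac2\alpha\mathbb Eh_k^2+\frac ck,\qquad\Phi_k\le\frac k{2\alpha}\mathbb Eh_k^2+c\sqrt{kQ_k}.\tag{15}$$

*Proof:* All pathwise inequalities below hold w.o.p. Let $\theta^\circ=P\vartheta_k$ and $S_k=\|z_k\|+h_k+R_k\le c$. Since $\theta^\circ-\alpha_k\nu\in\Theta^*$, (12) gives
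$$\frac{h_{k+1}^2-h_k^2}{2\alpha_k}\le-(\vartheta_k-\theta^\circ)^\top(Cz_k+\zeta_k')+cR_kS_k+c\alpha_k(1+|\zeta_k'|^2).\tag{16}$$

Write $s_k=\sigma(\theta^\circ)+s'$, where $s'=[Az_k-C^*(\theta_k-\theta^\circ)]=O(S_k)$. The vector $s'$ vanishes on $I$, and $z_k\in\mathcal T$ equals $x_k$ on $J$. Therefore
$$\sum_{e\in J}w_ex_{k,e}s_e'=\langle s',z_k\rangle\ge\mu\|z_k\|^2-(\theta_k-\theta^\circ)^\top Cz_k.$$
By (10), replacing $x_{k,e}$ by $m_{k,e}$ and $\theta_k$ by $\vartheta_k$ in this inequality costs $O(R_kS_k)$.

In (13), drop $\sigma_e(\theta^\circ)\ge0$ and use $\exp(-t)\le1-t+t^2$ for $|t|\le1$. This yields
$$\begin{aligned}\frac{M_{k+1}-M_k}{\beta_k}\le{}&-\mu\|z_k\|^2+(\vartheta_k-\theta^\circ)^\top Cz_k-\sum_{e\in J}w_em_{k,e}\xi'_{k,e}\\&+cR_kS_k+c\beta_kM_k(1+\|\xi_k\|^2)+c/k.\end{aligned}\tag{17}$$

Add (16) and (17). The terms containing $Cz_k$ cancel, and the terms linear in the noise have mean zero. Let $V_k=h_k^2/(2\alpha_{k-1})+M_k/\beta_{k-1}$. Updating its weights from $k-1$ to $k$ costs at most $h_k^2/(2\alpha)+ck^{-1/2}M_k$. Young's inequality and $R_k\ge k^{-1/2}$ give
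$$\mathbb EV_{k+1}\le\mathbb E\big[V_k-\tfrac34\mu\|z_k\|^2+h_k^2/\alpha+cR_k^2\big].\tag{18}$$

It remains to control $R_k$. Square (8) with $\theta'=P\theta_k$ and use $D_k\ge\|\delta_k\|^2/2$:
$$\frac{\mathbb E[D_{k+1}^2\mid\mathscr F_k]-D_k^2}{\beta_k}\le-\frac\mu2\|\delta_k\|^4+c(D_k+\beta_k\rho_k^2)\rho_k^2+c\beta_kD_k+c\beta_k^3.$$
By Lemma 3 and (10), the second term is at most $o(1)(h_k^2+1/k)$, with a deterministic $o(1)$. Also $D_k^2\le D_k\le c(\|\delta_k\|^2+\|z_k\|)$. So $W_k=D_k^2/\beta_{k-1}$ satisfies
$$\mathbb EW_{k+1}\le\mathbb E\big[W_k-\tfrac\mu4\|\delta_k\|^4+o(1)h_k^2+ck^{-1/2}\|z_k\|\big]+c/k.\tag{19}$$

Lemma 3 gives $\mathbb ER_k^2\le3\mathbb E\|\delta_k\|^4+c/k$. Adding a large multiple $\Lambda'$ of (19) to (18) and applying Young's inequality proves the first bound in (15). The second follows from $M_k+D_k^2\le c(\|z_k\|+R_k)$. ∎

The next lemma bounds the error in the bonuses by this dissipation. It is here that the size of the mixing step matters.

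Let $T=T_k=\lfloor Lk/\alpha\rfloor$. Let $\bar z_k$ and $\bar R_k$ be the root mean squares of $\|z_l\|$ and $R_l$ over $k-T\le l<k$. The symbol $\mathcal N$ stands for nonnegative random variables with $\mathbb E\mathcal N^2\le c\,\mathbb E\bar R_k^2$.

**Lemma 6:** Let $\alpha\ge2L$ and $c_1=5L\sqrt{2/\underline w}$. There are deterministic $B\asymp k^{1/2}$ and $\Gamma\asymp k^{-1/2}$ such that, w.o.p.,
$$\sigma_e(\vartheta_k)\ge B^{-1}\log(\Gamma/m_{k,e})-c_1\bar z_k-\mathcal N\qquad(e\in J).\tag{20}$$
Moreover, with $c_0=100n^3L^2/\underline w$,
$$\mathbb Eh_k^2\le c_0\mathbb E\bar z_k^2+c\,\mathbb E\bar R_k^2+ck^{-1/2}\mathbb E\|z_k\|.\tag{21}$$

*Proof:* Let $K=k-T\ge k/2$. Sum (12), and use (10) and Doob's inequality. For all $K\le l<k$ we get
$$\vartheta_k=\theta_l-t_l\nu+\omega_l,\qquad t_l\ge0,\qquad|\omega_l|\le\frac{\alpha T}K\bar z_k+\mathcal N\le2L\bar z_k+\mathcal N.$$
We have $\sigma(\theta_l)=s_l-[Az_l]$ and $|[Az_l]_e|\le L\sqrt{2/\underline w}\,\|z_l\|$. Each $\sigma_e$ is $\sqrt2$-Lipschitz. So Lemma 1(b) gives
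$$\sigma_e(\vartheta_k)\ge s_{l,e}-\chi_l\quad(e\in J),\qquad|\sigma_e(\vartheta_k)|\le\chi_l\quad(e\in I),\tag{22}$$
where $\chi_l=L\sqrt{2/\underline w}\,(\|z_l\|+2\bar z_k)+\mathcal N$.

Define
$$\Gamma=\frac{T\gamma_k}{2n},\qquad B=\sum_{l=K}^{k-1}\frac{l-K}T\beta_l,\qquad\pi_l=\frac{(l-K)\beta_l}{TB}.$$
The $\pi_l$ sum to one. Since $B\ge\beta_k(T-1)/2$, they satisfy $\pi_l\le3/T$. Hence $\sum_l\pi_l\chi_l\le c_1\bar z_k+\mathcal N$.

Let $a_l=s_{l,e}+\xi'_{l,e}+O(R_l)$ be the quantity in the exponent of (13). Unroll (13), keep only the mixing contributions, and apply Jensen's inequality:
$$m_{k,e}\ge\frac{\gamma_k}{2n}\sum_{j=K}^{k-1}\exp\Big(-\sum_{l=j+1}^{k-1}\beta_la_l\Big)\ge\Gamma\exp\Big(-B\sum_l\pi_la_l\Big).$$
The sum $\sum_l\pi_l\xi'_{l,e}$ has second moment $O(1/k)$. Therefore $\sum_l\pi_ls_{l,e}\ge B^{-1}\log(\Gamma/m_{k,e})-\mathcal N$.

Averaging (22) with the weights $\pi_l$ proves (20), and also gives $|\sigma_e(\vartheta_k)|\le c_1\bar z_k+\mathcal N$ on $I$. By Lemma 1(c), (10) and $\log t\le\sqrt t$,
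$$h_k\le n^{3/2}c_1\bar z_k+\mathcal N+cB^{-1}\sqrt{\|z_k\|/\Gamma}.$$
Squaring and taking expectations gives (21), because $2n^3c_1^2=c_0$. ∎

We can now state the main theorem. Let $\bar x_k$ be the mean of $x_l$ over $\lceil k/2\rceil\le l<k$.

**Theorem 7:** Suppose Assumptions 1–3 hold. Run Algorithm 1 from any $\theta_1$ and $r_1$, with any $\beta>0$ and $\gamma\in(0,1)$, and with
$$\eta\ge\frac1{\mu_g},\qquad\alpha\ge\frac{3000\,n^3L^2}{\mu\,\underline w}.$$
Then
$$\boxed{\varepsilon_k^\theta=O(k^{-1}),\qquad\varepsilon_k^x=O(k^{-1/2}).}$$
In addition, $\mathbb E\|x_*(\theta_k)-x^\dagger\|^2$ and $\mathbb E\|\bar x_k-x^\dagger\|^2$ are $O(1/k)$, and $\mathbb ED(x^\dagger,x_k)=O(k^{-1/2})$. The implied constants depend on the instance, the initialization and the step constants.

*Proof:* *Closing the estimates.* Choose $\Lambda$ so large that (21) gives
$$\mathbb Eh_k^2\le\frac{c_0}{T_k}\sum_{l=k-T_k}^{k-1}Q_l+c\sqrt{Q_k/k}.$$
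Fix a large $k_0$ and let $\Sigma_K=\sum_{k=k_0}^KkQ_k$. An index $l$ lies in at most $2Ll/\alpha$ of the windows $[k-T_k,k)$, and $k/T_k\le3\alpha/(2L)$ for $k\ge k_0$. Hence
$$\sum_{k=k_0}^Kk\,\mathbb Eh_k^2\le3c_0\Sigma_K+c\sqrt{K\Sigma_K}+c.$$
Multiply the first bound in (15) by $k$, sum, and estimate $\sum_k\Phi_k$ by the second bound:
$$K\Phi_{K+1}+\frac\mu2\Sigma_K\le\frac5{2\alpha}\sum_{k=k_0}^Kk\,\mathbb Eh_k^2+c\sqrt{K\Sigma_K}+cK.$$
Our choice of $\alpha$ gives $15c_0/(2\alpha)\le\mu/4$. It follows that $\Sigma_K=O(K)$ and $\Phi_K=O(1)$. Together with (10), this yields
$$\mathbb E[h_k^2+\rho_k^2]=O(1/k),\qquad\mathbb EM_k=O(k^{-1/2}),\qquad\sum_{k/2\le l\le k}Q_l=O(1).\tag{23}$$
The claim on $x_*(\theta_k)$ follows from $\|x_*(\theta_k)-x^\dagger\|\le\rho_k/\mu$.

*The objective.* Let $K=\lceil k/2\rceil$ and $t=\sum_{l=K}^{k-1}\alpha_l$, which tends to $\alpha\log2$. By (10), (12) and (23), $\mathbb E|\theta_k+t\nu-\vartheta_K|^2=O(1/k)$. Hence $\mathbb E\rho(\theta_k+t\nu)^2=O(1/k)$, and Lemma 1(e) gives $\varepsilon_k^\theta=O(1/k)$.

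*The drivers.* Apply (8) with $\theta'=P\theta_k$, and use $\|\delta_k\|^2\ge D_k/c-M_k$ and (23). This gives
$$\mathbb ED_{k+1}\le(1-\beta_k/c)\mathbb ED_k+c\beta_k^2,$$
so $\mathbb ED_k=O(k^{-1/2})$.

Let $p=x_*(\theta_{k-1})$. By convexity, $\underline w\,\varepsilon_k^x\le\mathbb ED(p,x_k)+\gamma_k\log(n/\gamma_k)$. We bound the brackets in (14), w.o.p.

For $e\in I$, the bracket is at most $c(\|p-x^\dagger\|^2+D_k)$. For $e\in J$ with $p_e=0$, it is at most $cM_k$.

If $e\in J$ and $p_e>0$, then $[v_{\theta_{k-1}}(p)]_e\le0$. Since $|\vartheta_k-\theta_{k-1}|\le ck^{-1/2}$, this implies $\sigma_e(\vartheta_k)\le c(\|p-x^\dagger\|+k^{-1/2})$. By (20),
$$\begin{aligned}p_e\log\frac{p_e}{x_{k,e}}&\le p_e\log\frac{2p_e}\Gamma+p_e\log\frac\Gamma{m_{k,e}}\\&\le\frac{2p_e^2}\Gamma+cBp_e\big(\|p-x^\dagger\|+k^{-1/2}+\bar z_k+\mathcal N\big).\end{aligned}$$
Here $p_e\le c\|p-x^\dagger\|$. By (23), each term in parentheses has second moment $O(1/k)$. The rest of the bracket is at most $cM_k$. Every bracket thus has expectation $O(k^{-1/2})$, and $\varepsilon_k^x=O(k^{-1/2})$.

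*Averaged play.* Summation by parts gives $\sum_{l=K}^{k-1}(\psi_{l+1}-\psi_l)/\beta_l=O(\sqrt k)$ w.o.p. By (11) and (23), both $\sum_l\phi_l$ and $\sum_lz_l$ are $O(\sqrt k)$ in $L^2$. Since $\delta_l=\phi_l+z_l$, the claim on $\bar x_k$ follows. ∎

### B. Failure of the PL Condition and Sharpness of the Rate

Theorem 7 cannot be obtained by verifying a global PL condition. Let $G=\max_{x\in\mathscr A}\max_{e,e'}|F_e(x)-F_{e'}(x)|$.

**Proposition 8:** Under Assumptions 1 and 2, suppose $|N^i|\ge2$ for some $i$. Then $f_*$ is constant and suboptimal on a nonempty open set. In particular, it is neither convex nor globally PL.

*Proof:* Take $\theta$ whose entries differ pairwise by more than $G$. Under all bonuses near $\theta$, every node sends all its drivers to its neighbor with the largest bonus. So $f_*$ is constant near $\theta$, and likewise near $-\theta$. Moreover,
$$\theta^\top y(\theta)=\sum_iw_i\max_{j\in N^i}\theta_j>\sum_iw_i\min_{j\in N^i}\theta_j=\theta^\top y(-\theta).$$
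Hence at least one of $y(\theta)$ and $y(-\theta)$ differs from the unique minimizer $y^\dagger$. ∎

The sufficient condition in [1, Lemma 5] is therefore not valid globally. Its proof uses a sensitivity formula that omits the constraints $x\ge0$.

When $\nu\neq0$, the drift $-\alpha_k\nu$ in (7) can make the bonuses grow logarithmically. The output can always be replaced by a bounded one. Sort its entries, shorten every consecutive gap exceeding $G+1$ to $G+1$, and shift the smallest entry to zero. This preserves the cheapest arcs at every profile, and hence the equilibrium.

The lower bound follows from Le Cam's standard two-point argument [13].

**Proposition 9:** There is a family of two-region instances satisfying Assumptions 1–3 such that every incentive rule, even one that knows $F$, has $\limsup_kk\,\varepsilon_k^\theta>0$ on some member.

*Proof:* Take $N^1=N^2=\{1,2\}$, $w=(\frac12,\frac12)$, $F(x)=x$ and $g(y)=\frac12|y-(d,1-d)|^2$, with $d\in[\frac14,\frac34]$. In each round, the only information about $d$ is an independent Gaussian sample with mean $d$ and variance one. Then $\varepsilon_k^\theta=\mathbb E_d(y_1(\theta_k)-d)^2$. Put
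$$p_k(d)=\mathbb P_d\big(|y_1(\theta_k)-d|\ge\tfrac12k^{-1/2}\big)\le4k\,\varepsilon_k^\theta.$$
By Pinsker's inequality, the laws of $k$ samples under $d$ and $d+k^{-1/2}$ are within total variation $1/2$. So $p_k(d)+p_k(d+k^{-1/2})\ge1/2$. Integrating over $d\in[\frac14,\frac12]$ gives $\int_{1/4}^{3/4}p_k\ge1/16$ for $k\ge16$. By dominated convergence, $k\,\varepsilon_k^\theta$ cannot tend to zero for every $d$. ∎

## IV. Example

We examine analytically the model simulated in [1]. With demand fractions $d_j>0$, equal total supply and demand, and normalized travel costs $t_{ij}$, its gradient is
$$F^{ij}(x)=\frac{(Cx)_j+w_ix^{ij}}{d_j}+t_{ij}.$$
For $z=x-x'$,
$$\langle F(x)-F(x'),z\rangle=\sum_j\frac{(Cz)_j^2+\sum_iw_i^2(z^{ij})^2}{d_j}\ge\underline w\|z\|^2.$$
So Assumption 1 holds on every graph. The mean-square criterion and the Gaussian noise of [1] satisfy Assumptions 2 and 3. Theorem 7 therefore applies to the rule (4), whether or not the demand can be met by one-hop moves.

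Degeneracy occurs already with two regions. Take $w=d=(\frac12,\frac12)$, $t_{11}=t_{22}=0$, $t_{12}=t_{21}=1$ and $g(y)=\frac12|y-d|^2$. With $\tau=\theta_2-\theta_1$, the equilibrium conditions give
$$x_*^{12}=\min\{\tau_+/4,1\},\qquad x_*^{21}=\min\{(-\tau)_+/4,1\},\qquad f_*(\theta)=\frac{\min\{\tau^2,16\}}{64}.$$
At the optimum $\tau=0$, strict complementarity fails, the support changes, and $x_*$ is not differentiable. The objective is flat for $|\tau|>4$. Theorem 7 still gives an objective gap of $O(1/k)$ from every initial bonus.

## V. Conclusions

For smooth strongly monotone repositioning games with a smooth strongly convex supply criterion and sub-Gaussian noise, a model-free single-loop rule reaches the globally optimal objective value at the unimprovable order $1/k$. Its equilibrium gap is $O(k^{-1/2})$. These rates replace the $O(k^{-1/4})$ and $O(k^{-2/7})$ of [1] and require no PL condition. We have not optimized the threshold on $\alpha$, and we do not claim that the rate of $\varepsilon_k^x$ is optimal. Constants that are uniform over instances, and noise with only bounded variance, remain open.
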